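# MINIMAX CONVEX LOSSES IN VARYING-COEFFICIENT ADDITIVE MODELS FOR DENSE, CONTAMINATED GAUSSIAN LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study determines the symmetric convex loss that minimizes the maximum asymptotic variance of working-independence M-estimation in a varying-coefficient additive model for dense data. The random trajectories and measurement errors are Gaussian with known variances, except that a fraction $\delta$ of the trajectories is symmetrically contaminated. The criterion is the asymptotic variance of the three-step spline estimator with fixed knots, or the limiting sandwich variance of its last step with growing knots. We prove that the minimax loss is unique up to equivalence and piecewise linear with finitely many kinks, so that it is never a Huber loss. Median regression is minimax if and only if $\delta$ is at least an explicit threshold, which is at most 3.4% when the two error variances are equal. As $\delta\to0$, the number of kinks is asymptotic to an explicit multiple of $\log(1/\delta)$, and their rescaled positions follow the semicircle law. We also obtain the exact first-order cost of contamination, and show that optimally tuned Huber losses do not attain it.

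*Key words and phrases:* B-spline, dense longitudinal data, M-estimator, minimax variance, semicircle law, varying-coefficient additive model.

## 1. Introduction

Repeated measurements usually carry two kinds of error: a random trajectory that belongs to the subject, and a measurement error that belongs to the visit. With sparse data, the variance of a smoother depends on their sum. With sufficiently dense data, the measurement errors average out and the trajectories remain (Zhang and Wang (2016)).

A flexible regression model for such data is the varying-coefficient additive model (VCAM) of Zhang and Wang (2015). Hu, Huang and You (2021) proposed a three-step spline M-estimator for this model that accepts a general loss function, and compared the quadratic, absolute, and Huber losses by simulation. Rates of convergence for robust estimators from discretely observed functional data were also studied by Shao and Yao (2023) and Kalogridis, Nagy and Cavazzutti (2026). Such rates hold for whole classes of losses, and do not tell us which loss to use.

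For independent observations, this question has a classical answer. Huber (1964) showed that his loss minimizes the maximum asymptotic variance over a contaminated normal family. The median is not minimax at any contamination level below one. Collins and Wiens (1985) treated more general central laws, Donoho and Montanari (2015) treated high-dimensional regression, and Feng et al. (2024) found the best convex loss for a given error density. For dependent observations, Portnoy (1977, 1979) obtained scores that are optimal to first order in a small moving-average parameter, and Beran (1991) showed that M-estimators are equivalent to the mean for long-memory Gaussian processes. To our knowledge, the minimax problem has not been solved for dense repeated measurements.

Here, we solve it for the VCAM, over symmetric convex losses and around a Gaussian central model. The answer differs from Huber's because averaging over visits replaces the score by its convolution with the measurement error density. Jumps in the score then cost little, and the optimal score is a finite staircase. We find exactly when it has one step. For small contamination, we find the asymptotic number of steps, their limiting distribution, and the gain over the best Huber loss. These three limits depend only on the ratio of the two error variances.

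Several ideas in the proofs come from other problems. Replacing a variance ratio by a quadratic functional is the device used by Feng et al. (2024). Deducing that an optimal measure is discrete from the analyticity of its optimality condition follows Smith (1971). Dytso et al. (2020) and Polyanskiy and Wu (2020) bounded numbers of atoms by counting complex zeros, and Ma, Wu and Yang (2024) studied the related approximation by finite Gaussian mixtures. To obtain exact constants, we identify the limit of the whole zero distribution. The semicircle potential that arises is familiar from weighted polynomial approximation (Saff and Totik (1997)).

Section 2 describes the model and the estimator, and Section 3 derives the variance criterion. Section 4 contains the main results. Sections 5 and 6 discuss computation and numerical values, and Section 7 concludes. The assumptions and all proofs are in the Appendix.

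## 2. Model and Estimation Method

### 2.1. Model assumptions

Each of $n$ subjects is observed at $m$ random times in $[0,1]$, and

$$y_{ij}=\alpha_0(t_{ij})+\sum_{k=1}^p\alpha_k(t_{ij})\beta_k(X_{ik}(t_{ij}))+\varepsilon_{ij},\qquad \varepsilon_{ij}=U_i(t_{ij})+e_{ij}.\tag{2.1}$$

The covariate process $\mathbf X=(X_1,\dots,X_p)^\top$ takes values in $[0,1]^p$, and may be constant in time. We impose $\int_0^1\alpha_k=1$ and $\int_0^1\beta_k=0$ for $k\ge1$. This centering removes the need for the empirical recentering of Hu, Huang and You (2021).

The scale is known, and is chosen so that $e_{ij}\sim N(0,1-r)$ and, under the central law $P_0$, $U$ is a centered Gaussian process with covariance $rR(s-t)$, independent of $\mathbf X$. Here, $R(0)=1$ and $0<r<1$. Thus, $r$ is the share of the error variance due to the subject.

For $0<\delta<1$, let $\mathcal P_\delta$ consist of the laws $P=(1-\delta)P_0+\delta P_1$ of $(\mathbf X,U)$. The contaminating law $P_1$ must preserve the law of $\mathbf X$, and give $U$ continuous paths. In addition, each variable $U(t)$ must be independent of $\mathbf X$, with a symmetric law that does not depend on $t$. No moment condition is imposed. We write $\eta=\delta/(1-\delta)$.

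### 2.2. Three-step M-estimation method

Let $\mathcal C$ be the class of odd, bounded, nondecreasing scores $\phi\not\equiv0$, and let $\rho$ be a convex loss with $\rho'=\phi$. Scores that agree almost everywhere are identified. Examples are the median score $\operatorname{sgn}(u)$ and the Huber scores $\psi_\kappa(u)=\max\{-\kappa,\min(u,\kappa)\}$, for $\kappa>0$. Put

$$L_n(g)=\sum_{i=1}^n\frac1m\sum_{j=1}^m\rho\{y_{ij}-g(t_{ij},\mathbf X_i(t_{ij}))\}.$$

Let $\mathcal S_{\rm C}$ be a spline space on $[0,1]$, and let $\mathcal S_{\rm A}$ consist of the functions with zero integral in another such space. Both have simple knots and a fixed order of at least three. Let $\mathcal G$ be the space of functions $g_0(t)+\sum_kg_k(t,x_k)$, with $g_0\in\mathcal S_{\rm C}$ and $g_k\in\mathcal S_{\rm C}\otimes\mathcal S_{\rm A}$. Given points $x_{k0}$, the estimator of Hu, Huang and You (2021) is computed as follows.

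**Step I.** Minimize $L_n$ over $\mathcal G$. Set $\hat\alpha_{0,\rm I}=\hat g_0$ and $\hat\alpha_{k,\rm I}=\hat g_k(\cdot,x_{k0})/\int_0^1\hat g_k(t,x_{k0})dt$.

**Step II.** Minimize $L_n(\hat\alpha_{0,\rm I}+\sum_k\hat\alpha_{k,\rm I}\beta_k)$ over $\beta_k\in\mathcal S_{\rm A}$ to obtain $\hat\beta_k$.

**Step III.** Minimize $L_n(\alpha_0+\sum_k\alpha_k\hat\beta_k)$ over $\alpha_k\in\mathcal S_{\rm C}$. For $k\ge1$, divide the solution by its integral. This gives $\hat\alpha_k$.

## 3. Asymptotic Results

### 3.1. Asymptotic variance for dense data

We consider two settings. In the first, the knots are fixed, and we account for the errors of all three steps. In the second, the number $K$ of knots grows, and we use the sandwich variance of Step III.

To define the latter, let $\mathbf b(t)$ be the B-spline basis of $\mathcal S_{\rm C}$ multiplied by $\sqrt K$. Put $\mathbf Z(t)=\{1,\beta_1(X_1(t)),\dots,\beta_p(X_p(t))\}^\top$, $\Sigma(t)=\mathrm E\mathbf Z(t)\mathbf Z(t)^\top$, $\Phi_{ij}=\mathbf Z_i(t_{ij})\otimes\mathbf b(t_{ij})$, and

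$$\hat\Gamma=\frac1{nm}\sum_{i,j}\Phi_{ij}\Phi_{ij}^\top,\qquad 
\hat\Omega=\frac1{nm^2}\sum_{i,j,l}\Phi_{ij}\Phi_{il}^\top\,\mathrm E\{\phi(\varepsilon_{ij})\phi(\varepsilon_{il})\mid\mathbf X_i,t_{i1},\dots,t_{im}\}.$$

Write $\bar\phi(u)=\mathrm E\phi(u+e_{11})$ and $\varpi=\mathrm E_P\bar\phi'(U(t))$, which is positive and free of $t$. Let $\mathbf e_k$ be the unit vector that selects $\alpha_k$, and let $\mathbf c=\mathbf e_k\otimes\mathbf b(t_0)$. The sandwich variance for $\alpha_k(t_0)$ is

$$D_n=\mathbf c^\top\hat\Gamma^{-1}\hat\Omega\hat\Gamma^{-1}\mathbf c/(n\varpi^2).$$

This is formula (3.3) of Hu, Huang and You (2021), conditioned on the covariate paths. Theorem 1 shows that both settings lead to a variance of the form

$$V(\phi,P)=\varpi^{-2}\,\mathrm E_P\Big\{\int\omega(t)\bar\phi(U(t))\,\nu(dt)\Big\}^2.\tag{3.1}$$

**Theorem 1.** *Suppose that Assumptions A1–A3 hold, $\phi\in\mathcal C$, and $P\in\mathcal P_\delta$.*

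*(i) Under Assumption F (fixed knots), let $\hat\theta$ be the three-step estimator of $\theta=\alpha_k(t_0)$ or $\theta=\beta_k(x_0)$. Then $\sqrt n(\hat\theta-\theta)\xrightarrow{D}N(0,V(\phi,P))$, where $\nu$ is Lebesgue measure on $[0,1]$ and $\omega$ is constructed in Appendix B.1.*

*(ii) Under Assumption G (growing knots), $nD_n\xrightarrow{p}V(\phi,P)$, where $\nu$ is the unit mass at $t_0$ and $\omega(t)=\mathbf e_k^\top\Sigma(t_0)^{-1}\mathbf Z(t)$.*

*In both cases, $\omega$ is a bounded continuous process determined by $\mathbf X$, it does not depend on $\phi$ or $P$, and $A=\mathrm E(\int|\omega|d\nu)^2>0$.*

Part (ii) concerns the sandwich variance only. We neither prove nor use an oracle property for growing knots.

### 3.2. Maximum variance

Let $\gamma$ be the standard normal density, let $H_q$ be the orthonormal Hermite polynomials in $L_2(\gamma)$, and write $\phi_q=\int\phi H_q\gamma$. The index $q$ always runs over positive odd integers. Define

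$$c_q=\frac{r^q}{A}\,\mathrm E\iint R(s-t)^q\omega(s)\omega(t)\,\nu(ds)\nu(dt),\qquad Q(\phi)=\sum_qc_q\phi_q^2.$$

With growing knots, $c_q=r^q$.

**Proposition 1.** *In either setting of Theorem 1,*

$$\bar V_\delta(\phi):=\sup_{P\in\mathcal P_\delta}V(\phi,P)=\frac{A}{1-\delta}J(\phi),\qquad J(\phi)=\frac{Q(\phi)+\eta\|\phi\|_\infty^2}{\phi_1^2}.\tag{3.2}$$

*Furthermore,*

$$0<c_q\le r^q,\qquad c_q^{1/q}\to r.\tag{3.3}$$

*If the whole process $U$ is required to be independent of $\mathbf X$ under $P_1$, then (3.2) holds with $\eta$ multiplied by a constant in $(0,1]$ that is free of $\phi$ and $\delta$.*

**Remark 1.** Huber's problem is (3.2) with all $c_q=1$. The results below follow from the geometric decay in (3.3).

## 4. Minimax Loss Function

We call a score, or its loss, minimax if it minimizes $\bar V_\delta$ over $\mathcal C$. Throughout this section, we assume A1–A3 and either F or G.

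### 4.1. Form of the minimax loss

**Theorem 2.** *For every $\delta\in(0,1)$, a minimax score $\phi^*$ exists and is unique up to a positive factor. Up to an additive constant, its loss is*

$$\rho^*(u)=\frac12\sum_{j=1}^{N}\mu_j|u-z_j|,\tag{4.1}$$

*where $N=N_\delta$ is finite, the kinks $z_j$ are distinct, and $\mu_j>0$. The kinks and weights are symmetric about zero. In particular, no Huber score $\psi_\kappa$ is minimax.*

### 4.2. Median regression

The case $N=1$ is median regression. Let

$$\Lambda(x)=\frac2\pi\Big(\frac{x}{\sqrt{1-x^2}}-\arcsin x\Big),\qquad 
\eta_0=\frac1A\,\mathrm E\iint\Lambda\{rR(s-t)\}\,\omega(s)\omega(t)\,\nu(ds)\nu(dt).$$

**Theorem 3.** *The loss $|u|$ is minimax if and only if $\delta/(1-\delta)\ge\eta_0$. Moreover, $0<\eta_0\le\Lambda(r)$, with equality under Assumption G.*

**Remark 2.** If $\delta/(1-\delta)\ge\Lambda(r)$, then median regression is minimax simultaneously for every component function at every point, for all designs and correlation functions allowed by the assumptions.

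### 4.3. Small contamination

Put

$$\tau=\tfrac12\operatorname{arccosh}(1/r),\qquad \ell=\log(1/\eta),\qquad B=\big(\sqrt{1-r^2}\,\ell/\tau\big)^{1/2}.$$

Let $V_0=Ac_1$, the value of (3.1) for least squares without contamination.

**Theorem 4.** *Let $\delta\to0$, with the central model and the target fixed.*

*(i) The number of kinks satisfies*

$$N_\delta\sim\frac{\log(1/\delta)}{2\operatorname{arccosh}(1/r)}.$$

*(ii) We have $\max_jz_j\sim B$, and the empirical distribution of $z_1/B,\dots,z_N/B$ converges weakly to the semicircle law, with density $(2/\pi)\sqrt{1-x^2}$ on $[-1,1]$.*

*(iii) The minimax score and the best Huber score satisfy*

$$\bar V_\delta(\phi^*)-V_0\sim\frac{\tanh\tau}{\tau}\,A(1+r)\,\delta\log\frac1\delta,\qquad 
\inf_{\kappa>0}\bar V_\delta(\psi_\kappa)-V_0\sim A(1+r)\,\delta\log\frac1\delta.$$

Because $\tanh\tau<\tau$, the Huber family misses the smallest excess variance by a fixed factor.

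## 5. Implementation Issues

With the loss (4.1), each of Steps I–III is a linear program. The loss resembles that of composite quantile regression (Zou and Yuan (2008)), with prescribed offsets and unequal weights.

To find the kinks, we use a convex reformulation. Every $\phi\in\mathcal C$ can be written as $\phi(u)=\frac12\int\operatorname{sgn}(u-x)\mu(dx)$, where $\mu$ is a finite symmetric measure of mass $2\|\phi\|_\infty$. Let $\iota(u)=u$ and $d_q=(\iota-\phi)_q$, and define

$$\mathcal E(\phi)=Q(\iota-\phi)+\eta\|\phi\|_\infty^2,\qquad F_\phi(x)=\sum_q\frac{c_qd_q}{\sqrt q}H_{q-1}(x)\gamma(x).\tag{5.1}$$

**Proposition 2.** *Under the conditions of Theorem 2, $\mathcal E$ has a unique minimizer in $\mathcal C$, whose positive multiples are exactly the minimax scores. A score $\phi$ is this minimizer if and only if*

$$F_\phi(x)\le\eta\|\phi\|_\infty/2\quad\text{for all real }x,\text{ with equality on the support of }\mu.\tag{5.2}$$

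For given kinks, the weights therefore solve a nonnegative quadratic program, and (5.2) checks global optimality. The calculation requires $r$ and, with fixed knots, the coefficients $c_q$. We do not study the effect of estimating these quantities or the scale.

## 6. Numerical Illustration

Table 1 evaluates the formulas above for growing knots. With fixed knots, the first row is an upper bound for the threshold, and the last row is unchanged.

Table 1. Constants implied by Proposition 1 and Theorems 3 and 4.

| $r$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Smallest $\delta$ at which the median is minimax | 0.0002 | 0.0062 | 0.0331 | 0.1153 | 0.3756 |
| Efficiency of the median relative to least squares at $P_0$, $r/\arcsin r$ | 0.998 | 0.985 | 0.955 | 0.903 | 0.804 |
| Limiting ratio of minimax to best Huber excess variance | 0.604 | 0.783 | 0.877 | 0.938 | 0.982 |

**Example 1.** The Gaussian simulation of Hu, Huang and You (2021) uses trajectory variance 0.35 and measurement variance 0.2, so that $r=7/11$. For dense data with these variances that satisfy our assumptions, median regression is minimax whenever $\delta\ge0.08$.

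## 7. Conclusion

For dense data in a symmetrically contaminated Gaussian VCAM, the minimax symmetric convex loss is a finite sum of shifted absolute losses. It reduces to the absolute loss above an explicit contamination level. As contamination vanishes, the number of terms grows only logarithmically.

These results concern working-independence M-estimators with one loss for all steps. They do not assert optimality over nonconvex losses, or over methods that first reconstruct each trajectory. Asymmetric contamination, which introduces bias, calls for a different criterion.

## Appendix

## A. Assumptions

- Basic assumptions.

(A1) The pairs $(\mathbf X_i,U_i)$ are independent and identically distributed (i.i.d.), with continuous paths. The $t_{ij}$ are i.i.d. uniform on $[0,1]$, and the $e_{ij}$ are i.i.d. $N(0,1-r)$. These three families are independent.

(A2) The vector $\mathbf X(t)$ has a density on $[0,1]^p$ that is bounded away from zero, uniformly in $t$.

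(A3) $R$ is the characteristic function of a symmetric distribution with support $\mathbb R$.

- Assumption for fixed knots.

(F) The spline spaces are fixed, $\alpha_k\in\mathcal S_{\rm C}$, $\beta_k\in\mathcal S_{\rm A}$, $\beta_k(x_{k0})\ne0$, and $m\to\infty$ as $n\to\infty$.

- Assumption for growing knots.

(G) The $\beta_k$ are continuous and nonconstant. The $K$ knots of $\mathcal S_{\rm C}$ are equally spaced, with $K\to\infty$, $K=o(n)$, and $K\log n=o(m)$.

**Remark 3.** Assumption A3 covers the exponential, Matérn, and squared exponential correlations. Full support is used only to verify (3.3) with fixed knots.

## B. Proofs

Below, $C$ denotes a positive constant that may change from line to line.

### B.1. Proof of Theorem 1

(i) Give $\mathcal G$ the norm $\|g\|^2=\mathrm E\int g(t,\mathbf X(t))^2dt$, which is nondegenerate by A2. Let $g^\circ$ be the true regression function, and define $\xi_n\in\mathcal G$ by

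$$\varpi\langle\xi_n,g\rangle=\frac1{\sqrt n}\sum_i\frac1m\sum_jg(t_{ij},\mathbf X_i(t_{ij}))\phi(\varepsilon_{ij}),\qquad g\in\mathcal G.$$

The subject averages are i.i.d., bounded, and centered. Conditioning on $(\mathbf X_i,U_i)$ shows that their variance is

$$\mathrm E\Big\{\int g(t,\mathbf X(t))\bar\phi(U(t))dt\Big\}^2+O(1/m).$$

Hence, $\xi_n$ is asymptotically normal.

The remainder $\rho(\varepsilon-u)-\rho(\varepsilon)+u\phi(\varepsilon)$ has conditional mean $\varpi u^2/2+O(|u|^3)$ given the design, because $\bar\phi''$ is bounded. Its absolute value is at most $|u|\,|\phi(\varepsilon-u)-\phi(\varepsilon)|$, so its second moment is $o(u^2)$. Therefore,

$$L_n(g^\circ+g/\sqrt n)-L_n(g^\circ)=\frac\varpi2\big(\|g-\xi_n\|^2-\|\xi_n\|^2\big)+o_p(1).$$

Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard (1991)). Applying this after removing the linear term makes the expansion uniform on bounded sets.

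Consider any data-dependent affine subspace of $\mathcal G$ at distance $O_p(n^{-1/2})$ from $g^\circ$, and let $\pi_n$ be the projection of $g^\circ+\xi_n/\sqrt n$ onto it. On the sphere of radius $\epsilon/\sqrt n$ about $\pi_n$ in that subspace, $L_n$ exceeds $L_n(\pi_n)$ by $\varpi\epsilon^2/2+o_p(1)$. By convexity, every minimizer over the subspace equals $\pi_n+o_p(n^{-1/2})$.

This applies successively to the three steps. In Steps II and III, inserting the true $\beta_k$ or $\alpha_k$ gives a point at the required distance. It follows that

$$\hat\theta=T(g^\circ+\xi_n/\sqrt n)+o_p(n^{-1/2}),$$

where $T(g)$ is the result of the three steps with $L_n$ replaced by $\|g-\cdot\|^2$. Here we use that each projection is smooth in the preceding estimates. Indeed, $\beta_k(x_{k0})\ne0$ and $\int\alpha_k=1$, and the Gram matrices of Steps II and III are nonsingular at the truth, because the decomposition of an element of $\mathcal G$ is unique.

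Let $w\in\mathcal G$ be the gradient of $T$ at $g^\circ$. The delta method proves (i), with $\omega(t)=w(t,\mathbf X(t))$. The map $T$ returns the correct target for every VCAM with spline components near the true ones. Perturbing the target component by a quadratic that has zero integral and is nonzero at the target point shows that $w\ne0$. Hence, $A>0$.

(ii) The matrix $\Sigma(t)$ is continuous and, by A2, positive definite. In particular, $A=\mathbf e_k^\top\Sigma(t_0)^{-1}\mathbf e_k>0$.

Order coordinates by spline index. Then $\Gamma=\mathrm E\hat\Gamma$ has fixed bandwidth, and its eigenvalues are bounded away from zero and infinity. The entries of the inverse of such a matrix decay geometrically away from the diagonal, uniformly in its size (Demko, Moss and Smith (1984)). Thus, $\mathbf v=\Gamma^{-1}\mathbf c$ satisfies $\|\mathbf v\|_1\le C\sqrt K$ and

$$\mathbf v^\top\{\mathbf Z(t)\otimes\mathbf b(t)\}=\mathbf Z(t)^\top\mathbf k_n(t),\qquad |\mathbf k_n(t)|\le CKe^{-K|t-t_0|/C},$$

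for a deterministic vector function $\mathbf k_n$.

Summing the equations $\Gamma\mathbf v=\mathbf c$ over the spline index gives $\int\Sigma\mathbf k_n=\mathbf e_k$. Hence, $\int\mathbf k_n\to\Sigma(t_0)^{-1}\mathbf e_k$. Path continuity and bounded convergence give

$$\mathrm E\,\mathbf v^\top\hat\Omega\mathbf v=\mathrm E\Big\{\int\mathbf Z^\top\mathbf k_n\,\bar\phi(U)\,dt\Big\}^2+O(K/m)\to\varpi^2V(\phi,P).$$

Except with probability $CKe^{-m/(CK)}$, a given subject has at most $2m/K$ visits in each knot interval. This probability is smaller than any power of $1/n$. The quantity $\mathbf v^\top\hat\Omega\mathbf v$ is an average of i.i.d. terms, each bounded by $C$ on the corresponding event and by $CK^2$ always. It therefore converges in probability to the same limit. In addition, with probability tending to one, all entries of $\hat\Omega$ are at most $C/K$ in absolute value.

Finally, $\hat\Gamma-\Gamma$ is banded and has $O(K)$ nonzero entries, each of variance $O(1/n)$. Its $\ell_1$ operator norm is $O_p(\sqrt{K/n})$, whereas that of $\Gamma^{-1}$ is bounded. Hence, $\|\hat\Gamma^{-1}\mathbf c-\mathbf v\|_1=o_p(\sqrt K)$, and $n\varpi^2D_n-\mathbf v^\top\hat\Omega\mathbf v=o_p(1)$. ∎

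### B.2. Proof of Proposition 1

Under $P_0$, adding independent measurement errors to $U(s)$ and $U(t)$ gives standard normal variables with correlation $rR(s-t)$. Thus,

$$\mathrm E\bar\phi(U(s))\bar\phi(U(t))=\sum_q\phi_q^2r^qR(s-t)^q.$$

The expectation in (3.1) is then $AQ(\phi)$, and $\varpi=\phi_1$. Under $P_1$, the expectation is at most $A\|\phi\|_\infty^2$, and $\varpi\ge0$. This proves the upper bound in (3.2).

For the lower bound, let $\xi_1,\xi_2$ be independent standard normal variables, independent of $\mathbf X$, and take

$$U(t)=L\{L\omega(t)\xi_1+\xi_2\}/\{1+L^2\omega(t)^2\}^{1/2}.\tag{B.1}$$

Given $\mathbf X$, each $U(t)$ is $N(0,L^2)$, so this defines an admissible $P_1$. As $L\to\infty$, we have $\mathrm E\bar\phi'(U(t))\to0$ and $\omega\bar\phi(U)\to\|\phi\|_\infty|\omega|\operatorname{sgn}\xi_1$ boundedly. This proves (3.2).

If $U$ must be independent of $\mathbf X$, the upper bound under $P_1$ holds with $A$ replaced by $A'=\sup_g\mathrm E(\int g\omega\,d\nu)^2\in(0,A]$, where $g$ is nonrandom and continuous, with $|g|\le1$. Since $g=\frac12\int_{-1}^1\operatorname{sgn}(g-v)dv$, Jensen's inequality gives a $v$ with $\nu\{g=v\}=0$ for which $\operatorname{sgn}(g-v)$ does at least as well as $g$. Using $g-v$ in place of $\omega$ in (B.1) shows that the bound is sharp. Thus, $\eta$ is replaced by $\eta A'/A$.

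The bound $c_q\le r^q$ is immediate, and the rest of (3.3) needs proof only with fixed knots. Let $S_q$ be a sum of $q$ independent variables with characteristic function $R$, and let $h(u)=\mathrm E|\int e^{iut}\omega(t)dt|^2$. Then $Ac_q/r^q=\mathrm Eh(S_q)$. The function $h$ is bounded, continuous, nonnegative, and not identically zero. By A3, $\mathrm Eh(u+S_1)$ is bounded away from zero on $[-1,1]$. Consequently,

$$C\,\mathrm Eh(S_q)\ge\mathrm E(1-|S_{q-1}|)_+=\int R(t)^{q-1}\frac{1-\cos t}{\pi t^2}dt.$$

Because $q-1$ is even and $R$ is continuous with $R(0)=1$, the right side is positive and its $q$th root tends to one. ∎

### B.3. Hermite expansions

For $0<s<1$, put $a_s=(1-s^2)^{-1/2}$ and $\tau_s=\frac12\operatorname{arccosh}(1/s)$. Let $h_j$ be the orthonormal Hermite functions in $L_2(dx)$ that are polynomials of degree $j$ times $e^{-a_sx^2/2}$. We use the standard relations

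$$h_j''=-a_s(2j+1-a_sx^2)h_j,\qquad\|h_j\|_\infty\le C,\qquad\|h_j\|_{L_1}+\|h_j'\|_\infty\le C\sqrt{j+1}.\tag{B.2}$$

Mehler's formula, applied with parameters $s$ and $e^{-2\tau_s}$, gives two expansions of the bivariate normal density:

$$p_s(x,y)=\frac{a_s}{2\pi}e^{-a_s^2(x^2+y^2-2sxy)/2}=\sum_{j\ge0}s^j(H_j\gamma)(x)(H_j\gamma)(y)=C_s\sum_{j\ge0}e^{-2\tau_sj}h_j(x)h_j(y).$$

Let $\mathcal H_s$ be the Hilbert space with reproducing kernel $p_s$. Writing $(\cdot,\cdot)$ for the inner product of $L_2(dx)$, the norm of $f=\sum_jf_jH_j\gamma$ has the two expressions

$$\|f\|_s^2=\sum_js^{-j}f_j^2=C_s^{-1}\sum_je^{2\tau_sj}(f,h_j)^2.\tag{B.3}$$

Mehler's formula also holds for complex arguments. By the Cauchy–Schwarz inequality, every $f\in\mathcal H_s$ is entire, and for $z=x+iy$,

$$|f(z)|\le\|f\|_s\,p_s(z,\bar z)^{1/2}\le C\|f\|_s\exp\Big\{-\frac{x^2}{2(1+s)}+\frac{y^2}{2(1-s)}\Big\}.\tag{B.4}$$

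Since $(H_{q-1}\gamma)'=-\sqrt qH_q\gamma$, a score with measure $\mu$ has

$$\phi_q=q^{-1/2}\int H_{q-1}\gamma\,d\mu.\tag{B.5}$$

The same identity holds for $\iota$ and Lebesgue measure. For even $f\in\mathcal H_s$, the series $\sum f_jH_j\gamma$ converges uniformly and in $L_1$, so

$$\int f\,dx-\int f\,d\mu=\sum_q\sqrt q\,f_{q-1}d_q.\tag{B.6}$$

If $s<r$, then $qs^{q-1}\le Cc_q$ by (3.3), and hence

$$\Big(\int f\,dx-\int f\,d\mu\Big)^2\le C\|f\|_s^2\,Q(\iota-\phi).\tag{B.7}$$

The bound $c_q\le r^q$ and (B.6) also give

$$\|F_\phi\|_r^2\le Q(\iota-\phi)=\int F_\phi\,dx-\int F_\phi\,d\mu.\tag{B.8}$$

### B.4. Proofs of Proposition 2 and Theorem 2

For $\phi\in\mathcal C$, we have $\phi_1>0$ and $\mathcal E(a\phi)=c_1-2ac_1\phi_1+a^2\phi_1^2J(\phi)$. Therefore,

$$\min_{a>0}\mathcal E(a\phi)=c_1-c_1^2/J(\phi)<\mathcal E(0).\tag{B.9}$$

Thus, minimizing $J$ is equivalent to minimizing $\mathcal E$, up to a positive factor.

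A minimizing sequence for $\mathcal E$ is uniformly bounded. By Helly's theorem, a subsequence converges pointwise, and hence in $L_2(\gamma)$. The form $Q$ is continuous and the supremum norm is lower semicontinuous, so the limit is a minimizer. It is nonzero by (B.9). It is unique because all $c_q>0$, which makes $\mathcal E$ strictly convex.

Let $\lambda=\eta\|\phi\|_\infty/2$. By (B.5), the derivative of $\mathcal E$ at $\mu$ in an admissible symmetric direction $\mu'$ is $2\int(\lambda-F_\phi)d\mu'$. The function $F_\phi$ is even and continuous. Taking $\mu'$ to be a symmetric pair of point masses, and then $\mu'=-\mu$, shows that (5.2) is necessary. It is sufficient by convexity.

By (B.4) and (B.8), $F_\phi$ is entire and tends to zero at $\pm\infty$. Since $\lambda>0$, the real solutions of $F_\phi=\lambda$ form a bounded set without accumulation points. Hence, the optimal $\mu$ has finite support, which is (4.1). ∎

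### B.5. Proof of Theorem 3

Let $\Psi_q(x)=(H_{q-1}\gamma)(x)/(H_{q-1}\gamma)(0)$. The numerator is proportional to $\gamma^{(q-1)}(x)$, and hence to $\int u^{q-1}\cos(xu)e^{-u^2/2}du$. Thus, $\Psi_q(x)=\mathrm E\cos(x\sqrt{Y_q})$, where $Y_q$ is chi-squared with $q$ degrees of freedom. We claim that

$$\sup_{x\ne0}\frac{1-\Psi_q(x)}{1-\Psi_1(x)}=\lim_{x\to0}\frac{1-\Psi_q(x)}{1-\Psi_1(x)}=q.\tag{B.10}$$

The limit follows from $\mathrm EY_q=q$. Euler's product gives $\sin v\le ve^{-v^2/6}$ on $[0,\pi]$. By integration, $1-\cos v\le3(1-e^{-v^2/6})$ there. This extends to all $v$, because the right side increases in $|v|$ and is at least two at $\pi$. For $q\ge3$, Jensen's inequality and concavity now give

$$1-\Psi_q(x)\le3(1-e^{-qx^2/6})\le q(1-e^{-x^2/2}),$$

which proves (B.10).

Let $\sigma_q$ be the Hermite coefficients of $\operatorname{sgn}$. By (B.5), $q^{-1/2}H_{q-1}\gamma=\sigma_q\Psi_q/2$. The multiple $b\operatorname{sgn}$ that minimizes $\mathcal E$ satisfies $c_1\sigma_1=b(\eta+\sum c_q\sigma_q^2)$. Its function $F$ in (5.1) is given by

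$$\frac2bF(x)=\Big(\eta+\sum_qc_q\sigma_q^2\Big)\Psi_1(x)-\sum_qc_q\sigma_q^2\Psi_q(x).$$

In particular, $F(0)=\eta b/2$. By Proposition 2, the median is minimax if and only if

$$\eta+\sum_qc_q\sigma_q^2\ge\sum_qc_q\sigma_q^2\,\frac{1-\Psi_q(x)}{1-\Psi_1(x)}\quad\text{for all }x\ne0.$$

By (B.10) and dominated convergence, this is equivalent to $\eta\ge\sum_q(q-1)c_q\sigma_q^2$.

Sheppard's formula $\sum\sigma_q^2x^q=(2/\pi)\arcsin x$ implies $\sum(q-1)\sigma_q^2x^q=\Lambda(x)$. Hence, the threshold equals $\eta_0$. Its bounds follow from (3.3), and $c_q=r^q$ under Assumption G. ∎

### B.6. Proof of Theorem 4

Let $\phi^*$ minimize $\mathcal E$, with measure $\mu$. Write $b=\|\phi^*\|_\infty$, $\lambda=\eta b/2$, and $Q^*=Q(\iota-\phi^*)$. Put $M=\ell/(2\tau)$, and note that

$$B^2=2M\sqrt{1-r^2},\qquad\tanh\tau=\sqrt{(1-r)/(1+r)}.$$

Constants below do not depend on $\eta$. Because $Q(\iota-\psi_\kappa)\le\int(|u|-\kappa)_+^2\gamma(u)du\le e^{-\kappa^2/2}$, comparison with $\kappa=\sqrt{2\ell}$ gives

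$$Q^*+\eta b^2\le\eta(1+2\ell).\tag{B.11}$$

**Step 1: A lower bound for the number of kinks.** Fix $s<r$, and let $f(x)=e^{-a_sx^2/2}\prod_{j=1}^N(x-z_j)^2$. This function is even and nonnegative, vanishes on the support of $\mu$, and belongs to the span of $h_0,\dots,h_{2N}$. By (B.2), $|(f,h_j)|\le C\int f\,dx$. Hence, (B.3) gives $\|f\|_s^2\le Ce^{4\tau_sN}(\int f\,dx)^2$.

It follows from (B.7) and (B.11) that $1\le Ce^{4\tau_sN}\eta\ell$. Letting $\eta\to0$ and then $s\uparrow r$, we obtain

$$\liminf 2N/M\ge1.\tag{B.12}$$

**Step 2: A lower bound for the height of the score.** Fix $\theta\in(0,1)$, and choose $s<r$ such that $\theta a_s\tau_s<a_r\tau$. Take a smooth even function $\chi$ supported in $[-\theta,\theta]$, with $0\le\chi\le1$ and $\int\chi\ge2\theta^2$. Put $\chi_B(x)=\chi(x/B)$ and $D=\theta\ell/(2\tau_s)$.

For $j>D$, the choice of $s$ ensures that $V_j(x)=a_s(2j+1-a_sx^2)\ge j/C$ on the support of $\chi_B$. The first four derivatives of $u\mapsto j/V_j(Bu)$ are bounded on $[-\theta,\theta]$, uniformly in $j>D$ and $\eta$. By (B.2), $(g,h_j)=-((g/V_j)'',h_j)$ for smooth $g$ supported in $[-\theta B,\theta B]$. Applying this twice gives

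$$|(\chi_B,h_j)|\le CB^{1/2}(jB^2)^{-2},\qquad j>D.$$

Let $f=\sum_{j\le D}(\chi_B,h_j)h_j$, which is even. By (B.2), $f-\chi_B\to0$ both uniformly and in $L_1$. By (B.3), $\|f\|_s^2\le CB\eta^{-\theta}$. Thus, (B.7) and (B.11) give $\int f\,dx-\int f\,d\mu\to0$. Since $\mu$ has mass $2b$,

$$2b\{1+o(1)\}\ge\int f\,d\mu\ge2\theta^2B-o(1).$$

Letting $\theta\uparrow1$ yields

$$\liminf b/B\ge1.\tag{B.13}$$

**Step 3: Growth of the optimality function.** Let $G=F_{\phi^*}/\lambda$. By (5.2) and (B.8),

$$G\le1\text{ on }\mathbb R,\qquad G(z_j)=1,\qquad\int G\,dx=2b+Q^*/\lambda.\tag{B.14}$$

By (B.8), (B.11), and (B.13), $\|G\|_r^2\le Q^*/\lambda^2\le C/\eta$. Then (B.4) becomes

$$|G(Bz)|\le Ce^{MW(z)},\qquad W(x+iy)=\tau-x^2\tanh\tau+y^2\coth\tau.\tag{B.15}$$

Since $W(\cosh\tau)=\tau-\frac12\sinh2\tau<0$, both the supremum and the integral of $|G|$ over real $|x|\ge B\cosh\tau$ are exponentially small in $M$. Together with (B.14), this gives $\int|G|\le2\int G_+\le CB$.

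Now use the Hermite functions with $s=r$. By (B.2) and (B.3), $|(G,h_j)|\le C\min\{B,e^{\tau(M-j)}\}$. Summing the differentiated series gives $|G'|\le CM^2$ on $\mathbb R$.

Define the subharmonic function

$$u_\eta(z)=M^{-1}\log|G'(Bz)|.$$

We have shown that $u_\eta\le o(1)$ uniformly on $\mathbb R$. Cauchy's estimate for $G$ on circles of radius one, together with (B.15), gives $u_\eta\le W+o(1)$ uniformly on bounded sets.

**Step 4: The height and the minimax variance.** For $z=\cosh(\xi+i\vartheta)$ with $\xi\ge0$, define

$$u^*(z)=\xi-\tfrac12\sinh(2\xi)\cos(2\vartheta).$$

This is the real part of $\zeta-\frac12\sinh2\zeta$ at $\zeta=\xi+i\vartheta$. It is continuous on $\mathbb C$, harmonic off $[-1,1]$, zero on $[-1,1]$, and negative on the rest of the real axis. Near one, it is $O(|z-1|^{3/2})$. Its derivative away from the segment, on either side, is $2\sqrt{1-x^2}$. Hence, $(2\pi)^{-1}\Delta u^*$ is the semicircle law, which we denote by $\varsigma$.

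Let $\mathcal D$ be the interior of the ellipse $\xi=\tau$. On its boundary, $x=\cosh\tau\cos\vartheta$ and $y=\sinh\tau\sin\vartheta$, and substitution gives $u^*=W$. Step 3 and the maximum principle on $\mathcal D\setminus[-1,1]$ therefore yield

$$u_\eta\le u^*+o(1)\quad\text{uniformly on }\overline{\mathcal D}.\tag{B.16}$$

Fix a small $\epsilon>0$. By (B.16), $G'$ is exponentially small on $[(1+\epsilon)B,B\cosh\tau]$. Integrating from the right endpoint, and using Step 3 and evenness, we obtain

$$\sup_{|x|\ge(1+\epsilon)B}|G(x)|+\int_{|x|\ge(1+\epsilon)B}|G(x)|dx\to0.\tag{B.17}$$

By (B.14), all kinks eventually satisfy $|z_j|<(1+\epsilon)B$, and $2b+Q^*/\lambda\le2(1+\epsilon)B+o(1)$. In view of (B.13), it follows that

$$b\sim B,\qquad\int G\,dx\sim2B,\qquad Q^*=o(\eta B^2).$$

Thus, $\mathcal E(\phi^*)\sim\eta B^2$. By (B.9), $J(\phi^*)-c_1\sim\eta B^2$. Since $B^2=(1+r)\ell\tanh(\tau)/\tau$, formula (3.2) proves the first assertion of (iii).

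**Step 5: The limit of $u_\eta$.** We use the following compactness theorem (Hörmander (1983), Theorem 4.1.9). Consider subharmonic functions on a connected open set that are locally uniformly bounded above. Either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along such a subsequence, the upper limit of their suprema on any compact set is at most the supremum of $u$ there.

Because $G$ is even, $G\le1$, and $\int G\sim2B$, (B.17) implies

$$\int_{(1-\epsilon)B}^{(1+\epsilon)B}G\,dx\ge\{\epsilon-o(1)\}B.$$

Hence, $G\ge1/3$ somewhere in this interval, whereas $G((1+\epsilon)B)\to0$. By the mean value theorem, $|G'|\ge1/(CB)$ somewhere in the interval. Therefore,

$$\liminf_{\eta\to0}\ \sup_{[1-\epsilon,1+\epsilon]}u_\eta\ge0\quad\text{for every small }\epsilon>0.$$

Every sequence $\eta\to0$ thus has a subsequence along which $u_\eta\to u$ in $L^1_{\rm loc}(\mathcal D)$. Upper semicontinuity gives $u(1)\ge0$. The bound (B.16) and the submean inequality give $u\le u^*$ everywhere in $\mathcal D$.

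We claim that $u=u^*$ on the connected set $\mathcal D\setminus[-1,1]$. Otherwise, $u-u^*<0$ throughout that set, by the strong maximum principle. The function $v(\zeta)=(u-u^*)(1+\zeta^2)$ is then negative and subharmonic on a small half-disc $\{|\zeta|<\epsilon_0,\ \operatorname{Re}\zeta>0\}$. By upper semicontinuity, it is at most $-1/C$ on the closed middle third of the circular arc.

Consequently, $v$ is at most $-1/C$ times the harmonic measure of that third. By reflection across the diameter and Hopf's lemma, this harmonic measure is at least $\operatorname{Re}\zeta/C$ near zero. Hence, for $z$ near one and off the segment,

$$u(z)\le C|z-1|^{3/2}-C^{-1}\operatorname{Re}\sqrt{z-1},$$

with the principal square root. The mean of $u$ over a sufficiently small circle about one is then negative. This contradicts $u(1)\ge0$, and proves the claim. Therefore, $u_\eta\to u^*$ in $L^1_{\rm loc}(\mathcal D)$.

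**Step 6: Counting the kinks.** Taking Laplacians, we find that the zero-counting measure of $G'(B\,\cdot)$, divided by $M$, converges vaguely on $\mathcal D$ to $\varsigma$. By (B.14), each kink is a zero of $G'$. By Rolle's theorem, another zero lies between consecutive kinks. For every compact real interval $I\subset\mathcal D$, it follows that

$$\limsup\frac2M\#\{j:z_j/B\in I\}\le\varsigma(I).\tag{B.18}$$

Taking $I=[-1-\epsilon,1+\epsilon]$ and using (B.12) and (B.17) gives $N\sim M/2$, which is (i). Applying (B.18) to $[-1-\epsilon,x]$ and $[x,1+\epsilon]$ shows that the empirical distribution function converges to that of $\varsigma$. With (B.17), this also gives $\max_jz_j\sim B$, and proves (ii).

**Step 7: Huber scores.** The measure of $\psi_\kappa$ is Lebesgue measure on $[-\kappa,\kappa]$. By (B.5), $(\psi_\kappa)_1=\int_{-\kappa}^{\kappa}\gamma\le\min(1,\kappa)$ and

$$J(\psi_\kappa)-c_1=\frac{S(\kappa)+\eta\kappa^2}{(\psi_\kappa)_1^2},\qquad S(\kappa)=\sum_{q\ge3}\frac{4c_q}{q(q-1)}H_{q-2}(\kappa)^2\gamma(\kappa)^2.$$

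By (3.3) and Mehler's formula, $S(\kappa)\le Cp_r(\kappa,\kappa)\le Ce^{-\kappa^2/(1+r)}$. The choice $\kappa^2=(1+r)\ell$ gives $J(\psi_\kappa)-c_1\le\{1+r+o(1)\}\eta\ell$.

Conversely, for any fixed $s<r$,

$$S(\kappa)\ge C^{-1}\{p_s(\kappa,\kappa)-p_s(\kappa,-\kappa)\}\ge C^{-1}\min(1,\kappa^2)e^{-\kappa^2/(1+s)}.$$

Uniformly in $\kappa>0$, therefore,

$$J(\psi_\kappa)-c_1\ge C^{-1}e^{-\kappa^2/(1+s)}+\eta\kappa^2\ge\{1+s-o(1)\}\eta\ell.$$

Letting $s\uparrow r$ and applying (3.2) proves the second assertion of (iii). ∎
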